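# Control constraints and the convergence of policy iteration for stochastic Hamilton–Jacobi–Isaacs equations with nondegenerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undiscounted $\mathcal H_\infty$ feedback control is studied for Itô systems on $\mathbb R^d$ with Lipschitz coefficients and a state cost of quadratic growth. The noise is nondegenerate away from the origin, and either does not depend on the disturbance or grows with it in all directions. If the data have a linear-quadratic expansion at the origin and zero is interior to the control set, the value function is of class $C^2$ at every attenuation level above the optimal one. If the control set is compact and the derivatives of the disturbance coefficients are $O(1/|x|)$, bilevel policy iteration converges to the value function at every such level, from every admissible feedback. For disturbance-dependent noise we normalize the equation and the disturbance update, and we show that the usual equation can be unsolvable. The control constraint cannot be dropped: for planar systems with linear drift and unconstrained control, the limit can exceed the value function by an arbitrarily large factor.

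## 1. Introduction

Dynamic programming reduces the design of a robust feedback law to a partial differential equation. In $\mathcal H_\infty$ control this is the Hamilton–Jacobi–Isaacs (HJI) equation of a zero-sum game between the control and the disturbance. For linear stochastic systems it becomes a Riccati equation, whose solvability and iterative solution are well understood [9, 4]. For nonlinear stochastic systems, Zhang and Chen [22] showed that a $C^2$ solution yields a feedback with the prescribed $L^2$ gain. Their theorem assumes that such a solution exists.

Policy iteration for the HJI equation goes back to [21, 3], and saturating controls were included in [1]. An inner loop finds the worst disturbance for the current control, and an outer loop improves the control. Kundu and Kunisch [13] analyzed this scheme under hard control constraints, allowing the disturbance to enter the noise. They proved that both loops are monotone, assuming that the value function and the iterates are smooth and that all perturbed closed loops are stable. For convergence they also assumed equicontinuity of the derivatives of the iterates. They asked for conditions on the data which guarantee the required regularity.

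Results without such hypotheses are known for other problems. Convergence of policy iteration for games with uncontrolled diffusion is proved in [10] on bounded domains and in [8, 7] on a finite horizon. One-player problems with controlled diffusion are treated in [23, 24], which are the closest works to our inner loop. Local $C^1$ regularity for deterministic games of fixed duration is obtained in [14], and uniqueness in a restricted growth class for the deterministic $\mathcal H_\infty$ equation in [17]. The problem of [13] has no discount, an unbounded state space, unbounded disturbances in the diffusion, and noise that vanishes at the equilibrium. Its HJI equation can have several nonnegative solutions, so compactness alone does not identify the limit.

We prove the following under the growth and nondegeneracy conditions of Assumptions 1 and 2. Here $\gamma^*$ is the infimum of the levels that can be attained with a quadratically bounded storage function.

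1. For every $\gamma>\gamma^*$ the value function is locally $C^{1,1}$, and it is a classical solution of a normalized HJI equation away from the origin. It belongs to $C^2(\mathbb R^d)$ if the problem has an unconstrained linear-quadratic approximation at the origin (Theorems 2.1 and 2.2).
2. Suppose that the control set is compact and that the derivatives of the disturbance coefficients are $O(1/|x|)$. Then, for every $\gamma>\gamma^*$, policy iteration converges to the value function from every admissible feedback (Theorems 3.1 and 3.2). With the condition at the origin as well, successive reduction of $\gamma$ converges to $\gamma^*$ (Theorem 3.3).
3. Without the control constraint, convergence to the value function can fail, even for linear drift and a linear initial feedback (Theorem 4.1).

If the noise does not depend on the disturbance, the updates are those of [13]. Otherwise we modify the disturbance update, and Theorem 4.2 shows that some modification is necessary.

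The normalization is Krylov's device for unbounded controls [11, Chapter 6]. At the origin we use a sweeping argument and a convexity computation in the spirit of [2]. At infinity we average inf-convolutions [16] over many scales.

Section 2 treats the value function and Section 3 the algorithm. Section 4 contains the two counterexamples.

## 2. $\mathcal H_\infty$ feedback control for stochastic systems

We consider the cost
$$
\mathcal J(u,w;x)=\mathbb E\int_0^\infty\big(\ell(y)+|u|^2-\gamma^2|w|^2\big)\,dt
$$
for the system
$$
dy=b(y,u,w)\,dt+\sigma(y,w)\,dB,\qquad y(0)=x,\tag{2.1}
$$
where $b=f+gu+hw$ and $\sigma=g_1+g_2w$, with $g_2w=\sum_{l=1}^q w_lg_2^l$. The Wiener process $B$ is finite dimensional. The control takes values in a closed convex set $U\subset\mathbb R^m$ containing $0$. The disturbance belongs to the set $\mathcal W$ of progressively measurable $\mathbb R^q$-valued processes with $\mathbb E\int_0^\infty|w|^2dt<\infty$. The weight matrices of [13] have been removed by linear changes of $u$ and $w$. We put $\Omega=\mathbb R^d\setminus\{0\}$.

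The first two assumptions are in force throughout.

**Assumption 1.** The maps $f,g,h,g_1,g_2$ are Lipschitz on $\mathbb R^d$, the maps $g,h,g_2$ are bounded, and $f(0)=0$, $g_1(0)=0$. The cost $\ell$ is locally Lipschitz, with $\ell(0)=0$, $\ell\ge c|x|^2$ and $|\nabla\ell|\le C|x|$.

**Assumption 2.** One of the following holds, with a constant $\lambda>0$ on each bounded set of states:

- (a) $g_2\equiv0$ and $g_1g_1^t\ge\lambda|x|^2I$;
- (b) $\sigma\sigma^t\ge\lambda(|x|^2+|w|^2)I$ for all $w\in\mathbb R^q$.

A smooth bounded example for (b) is
$$
\sigma(x,w)=\Big[\tfrac{x_1}{\sqrt{1+|x|^2}}I,\dots,\tfrac{x_d}{\sqrt{1+|x|^2}}I,\ w_1I,\dots,w_qI\Big].\tag{2.2}
$$
Deleting the last $q$ blocks gives an example for (a). The next two assumptions are used only where they are mentioned.

**Assumption 3.** The set $U$ contains $0$ in its interior, $f$ and $g_1$ are differentiable at $0$, and $\ell$ equals a quadratic form up to $o(|x|^2)$ as $x\to0$.

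**Assumption 4.** The set $U$ is compact, and $|x|(|Dh|+|Dg_2|)$ is bounded.

**Definition.** A *feedback* is a locally Lipschitz map $u:\mathbb R^d\to U$ with $u(0)=0$. Its cost is
$$
V^u_\gamma(x)=\sup_{w\in\mathcal W}\mathcal J(u,w;x),
$$
with the value $+\infty$ if a closed-loop solution can explode. The feedback is *$\gamma$-admissible* if $V^u_\gamma\le C|x|^2$ for some $C$. We denote by $\gamma(u)$ the infimum of these levels, and set
$$
\gamma^*=\inf_u\gamma(u),\qquad V_\gamma=\inf_uV_\gamma^u .
$$

At $x=0$, admissibility gives the usual $L^2$ gain inequality.

Write $\xi=(|x|,w)\in\mathbb R^{1+q}$ and
$$
\mathcal L^{u,w}V=b\cdot\nabla V+\tfrac12\operatorname{Tr}[\sigma^tD^2V\sigma],\qquad G^{u,w}V=\mathcal L^{u,w}V+\ell+|u|^2-\gamma^2|w|^2 .
$$
For $x\ne0$ there is a unique symmetric matrix $Q^u[V](x)$ with $G^{u,w}V=\xi^tQ^u[V]\xi$ for all $w$. We define
$$
F^uV=\sup_w\frac{G^{u,w}V}{|\xi|^2}=\lambda_{\max}\big(Q^u[V]\big).
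$$
Let $\mathcal P_U$ be the projection onto $U$. The control $u_V=\mathcal P_U(-\frac12g^t\nabla V)$ minimizes $G^{u,w}V$ for every $w$. The *normalized HJI equation* is
$$
FV:=\min_{u\in U}F^uV=F^{u_V}V=0\quad\text{in }\Omega.\tag{2.3}
$$
The equation in [13, 22] is $\max_wG^{u_V,w}V=0$, together with the side condition
$$
N[V]:=\gamma^2I-\tfrac12\big(\operatorname{Tr}[(g_2^l)^tD^2V\,g_2^{l'}]\big)_{l,l'=1}^q>0.\tag{2.4}
$$
The two equations are equivalent wherever (2.4) holds. In case (a) this is everywhere.

Let $\mathcal C$ be the set of $V\in C^{1,1}_{\rm loc}(\mathbb R^d)\cap C^2(\Omega)$ with $0\le V\le C|x|^2$ for some $C$. For $V\in\mathcal C$ the map $u_V$ is a feedback.

**Lemma 1.** *Every feedback satisfies $V^u_\gamma\ge c|x|^2$, with $c>0$ depending only on the data. If $V\in\mathcal C$ and $F^uV\le0$ in $\Omega$, then $V_\gamma^u\le V$, and the undisturbed closed loop is exponentially stable in mean square.*

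*Proof.* Take $w=0$ and let $I=\mathbb E\int_0^1(|y|^2+|u|^2)dt$. By (2.1), $\mathbb E|y(t)-x|^2\le CI$ for $t\le1$. Integration in $t$ gives $|x|^2\le CI$, which proves the first claim.

Itô's formula holds for $V$ if we set $\mathcal L^{u,w}V(0)=0$. Indeed, the mollifications of $V$ have locally bounded derivatives up to order two, and these converge in $\Omega$. Moreover $\nabla V(0)=0$, and the quadratic variation of $y$ does not charge $\{t:y(t)=0\}$. For the exit time $\tau_n$ from $\{|y|<n\}$ we obtain
$$
\mathbb E\int_0^{\tau_n}(\ell+|u|^2)\,dt\le V(x)+\gamma^2\,\mathbb E\int_0^\infty|w|^2dt .
$$
Thus $b$ and $\sigma$ are square integrable up to $\lim\tau_n$, which excludes explosion, and $V_\gamma^u\le V$. Finally, $c|x|^2\le V\le C|x|^2$ and $\mathcal L^{u,0}V\le-cV$ give the stability. ∎

We use three results from elliptic theory. Let $D'\Subset D$ be bounded open sets. The constants depend only on these sets, the ellipticity constants and the stated bounds.

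**(E1)** [18, Theorem 1.1]. Let the matrix fields $a_\iota$ be uniformly elliptic, bounded and Lipschitz, uniformly in $\iota$. If $v\in C^2(D)$ satisfies $|v|\le K$ and $|\sup_\iota\operatorname{Tr}(a_\iota D^2v)|\le K(1+|\nabla v|^2)$, then $\|v\|_{C^{1,\alpha}(D')}\le C$ for some $\alpha>0$.

**(E2)** [20]. Let $H(x,p,M)$ be convex and uniformly elliptic in $M$, uniformly Lipschitz in $p$, and Hölder in $x$ with constant $K(1+|p|+|M|)$. Let $|H(x,0,0)|\le K$. If $D$ is smooth, the Dirichlet problem for $H(x,\nabla v,D^2v)=0$ with continuous data has a unique solution in $C^2(D)\cap C(\bar D)$. It satisfies $\|v\|_{C^{2,\alpha}(D')}\le C(1+\sup|v|)$ for some $\alpha>0$.

**(E3)** ([5], and [12] for operators with drift). Let $L=\operatorname{Tr}(aD^2)+\beta\cdot\nabla$ be uniformly elliptic with bounded coefficients on a ball $B_{2r}(x_0)$. Let $v\ge0$ be $C^2$ with $Lv\le0$. If $Lv\le-1$ on a subset of $B_r(x_0)$ of measure at least $\mu$, then $v(x_0)\ge c(\mu,r)>0$.

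**Lemma 2.** *Let $D'\Subset D\Subset\Omega$ and $0<n\le\infty$. Let $v\in C^2(D)$ satisfy $|v|\le K$ and*
$$
\sup_{|w|\le n}|\xi|^{-2}G^{u,w}v=0 .\tag{2.5}
$$

*(i) If $u$ is a Hölder function, then $\|v\|_{C^{1,\alpha}(D')}$ is bounded in terms of $K$ and $\sup|u|$, and $\|v\|_{C^{2,\alpha}(D')}$ in terms of $K$ and the Hölder norm of $u$.*

*(ii) If $u=\mathcal P_{U'}(-\frac12g^t\nabla v)$ for a closed convex set $U'\ni0$, both norms are bounded in terms of $K$.*

*The bounds and $\alpha$ are uniform in $n$ and $U'$, and locally uniform in $\gamma>0$. They also hold, uniformly in $0<r\le1$, for the equations satisfied by the rescalings $r^{-2}v(r\,\cdot)$.*

*Proof.* In case (b), the coefficients of $|\xi|^{-2}G^{0,w}$ are bounded and Lipschitz on $D$, and the operator is elliptic, all uniformly in $w$. In case (a), equation (2.5) reads
$$
G^{u,0}v+\max_{|w|\le n}\big(hw\cdot\nabla v-\gamma^2|w|^2\big)=0 .
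$$
In both cases the lower-order terms are bounded by $C(1+|u|^2+|\nabla v|^2)$, and in (ii) we have $|u|\le C|\nabla v|$. Thus (E1) gives the first bound.

Now regard $u$, and in case (a) also the displayed maximum, as given Hölder functions of $x$. Then (E2) on small balls gives the second bound.

The rescaled problem has data $f(r\cdot)/r$, $g_1(r\cdot)/r$, $g(r\cdot)$, $h(r\cdot)$, $g_2(r\cdot)$, $\ell(r\cdot)/r^2$ and $U/r$. These satisfy Assumptions 1 and 2 uniformly in $r\le1$. ∎

Let $\Omega_n=\{1/n<|x|<n\}$. For a feedback $u$, let $v_n^u$ solve (2.5) in $\Omega_n$ with zero boundary values. It exists by (E2). By the maximum principle, $0\le v_n^u\le v_{n+1}^u$, and $v_n^u$ lies below every nonnegative $C^2$ solution of $F^uS\le0$ in $\Omega$.

**Lemma 3.** *For every feedback, $v_n^u\le V^u_\gamma$. The feedback is $\gamma$-admissible if and only if $v_n^u\le C|x|^2$ uniformly in $n$. In that case $v_n^u\uparrow V_\gamma^u$, $V_\gamma^u\in\mathcal C$ and $F^uV_\gamma^u=0$.*

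*Proof.* Fix $\eta>0$, a point $x$ of $D=\{v^u_n>\eta\}\Subset\Omega_n$, and a Borel maximizer $\hat w$ in (2.5). Apply the disturbance $\hat w(y(k\Delta))$ on $[k\Delta,(k+1)\Delta)$ until the exit time $\tau$ from $D$, and zero afterwards. Ellipticity bounds $\mathbb E\tau$ independently of $\Delta$, so this disturbance is in $\mathcal W$.

By uniform continuity, $\math\mathbb E\int_0^\tau G^{u,w}v_n^u(y)\,dt\to0$ as $\Delta\to0$. The running cost after $\tau$ is nonnegative, so Itô's formula gives $v_n^u(x)\le\eta+V_\gamma^u(x)$. Let $\eta\to0$.

Suppose now that $v_n^u\le C|x|^2$. By Lemma 2 the sequence converges in $C^2_{\rm loc}(\Omega)$ to a solution $v$ of $F^uv=0$. The rescaled estimates give $|\nabla v|\le C|x|$ and $|D^2v|\le C$ near $0$. Hence $v\in\mathcal C$, and Lemma 1 gives $V_\gamma^u\le v$. ∎

**Theorem 2.1.** *For $\gamma>\gamma^*$, the value function $V_\gamma$ is the smallest solution of (2.3) in $\mathcal C$. The feedback $u_\gamma:=u_{V_\gamma}$ is optimal, and $V_\gamma\ge c|x|^2$.*

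*Proof.* Let $U_r=\{u\in U:|u|\le r\}$. By (E2) there is a solution $v_{n,r}$ of
$$
\max_{|w|\le n}\min_{u\in U_r}G^{u,w}v=0\ \text{ in }\Omega_n,\qquad v=0\ \text{ on }\partial\Omega_n .
$$
For any feedback $u$ and $r\ge\sup_{\Omega_n}|u|$, comparison gives $0\le v_{n,r}\le v_n^u\le V_\gamma^u$.

An admissible feedback exists. Hence Lemma 2(ii) allows us to let $r\to\infty$ and then $n\to\infty$ along subsequences. We obtain $V\in\mathcal C$ with $FV=0$ and $V\le V_\gamma$.

Conversely, Lemma 1 gives $V_\gamma\le V_\gamma^{u_S}\le S$ for every $S\in\mathcal C$ with $FS\le0$. Taking $S=V$ shows that $V=V_\gamma$ and that $u_V$ is optimal. The lower bound is in Lemma 1. ∎

We shall need a strict supersolution. Given $\bar\gamma>\gamma^*$, choose $\gamma'>\gamma^*$ and $\varepsilon>0$ with $(1+\varepsilon)\gamma'^2<\bar\gamma^2$, and put $W=(1+\varepsilon)V_{\gamma'}$. At level $\gamma$,
$$
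G^{u_{\gamma'},w}W\le-\varepsilon\ell-\big(\gamma^2-(1+\varepsilon)\gamma'^2\big)|w|^2 .
$$
Thus, for some $\delta>0$ and all $\gamma$ near $\bar\gamma$,
$$
F^{u_{\gamma'}}W\le-\delta,\qquad V_\gamma\le V_{\gamma'}\le W-\delta|x|^2.\tag{2.6}
$$

**Theorem 2.2.** *Let Assumption 3 hold and let $\bar\gamma>\gamma^*$. There is a positive definite matrix $X_{\bar\gamma}$ such that*
$$
D^2V_\gamma(x)\to2X_{\bar\gamma}\quad\text{as }(x,\gamma)\to(0,\bar\gamma).
$$
*In particular, $V_{\bar\gamma}\in C^2(\mathbb R^d)$.*

*Proof.* Let $r_k\to0$ and $\gamma_k\to\bar\gamma$. By Lemma 2, along a subsequence, $r_k^{-2}V_{\gamma_k}(r_k\cdot)$ and $r_k^{-2}W(r_k\cdot)$ converge in $C^2_{\rm loc}(\Omega)$ to functions $V_0$ and $W_0$. These have bounded Hessians and satisfy scale-invariant $C^{2,\alpha}$ bounds. Moreover,
$$
F_0V_0=0,\qquad F_0W_0\le-\delta,\qquad c|x|^2\le V_0\le W_0-\delta|x|^2\le C|x|^2.\tag{2.7}
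$$
Here $F_0,G_0,N_0$ belong to the linearized system at level $\bar\gamma$, with quadratic cost and $U=\mathbb R^m$. It suffices to show that $V_0$ is a quadratic form independent of the sequence.

*Step 1: a quadratic solution below $V_0$.* When $N_0[x^tXx]>0$, define the symmetric matrix $\mathcal R(X)$ by
$$
x^t\mathcal R(X)x=\min_u\max_wG_0^{u,w}(x^tXx).
$$
Solve $\dot X=\mathcal R(X)$, $X(0)=0$, on its maximal interval. By completion of squares, $x^tX(T)x$ is the saddle value of the linear game with horizon $T$. It is nondecreasing in $T$, because the disturbance can be switched off. It is at most $V_0$, by Lemma 1 for the feedback $u_{V_0}$.

The function $V_1=W_0/(1+\varepsilon)\ge V_0$ is a supersolution at level $\gamma'$. The terms of second order in $w$ give
$$
\tfrac12\operatorname{Tr}\big[(g_2(0)w)^tD^2V_1\,(g_2(0)w)\big]\le\gamma'^2|w|^2 .
$$
By Itô's formula, as in Lemma 1, $\mathbb EV_1\big((g_2(0)w)B(1)\big)\le\gamma'^2|w|^2$. Since $x^tX(T)x\le V_1$, it follows that
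$$
N_0[x^tX(T)x]\ge(\bar\gamma^2-\gamma'^2)I .
$$
So $X(T)$ exists for all $T$ and increases to a zero $X_{\bar\gamma}$ of $\mathcal R$. This matrix is positive definite because $\dot X(0)>0$. The form $\Pi=x^tX_{\bar\gamma}x$ satisfies $F_0\Pi=0$ and $\Pi\le V_0$.

*Step 2: $V_0\le\Pi$.* For $0\le t<1$ let
$$
W_t(x)=\min\big\{(1-t)W_0(y)+t\,\Pi(z):\ x=(1-t)y+tz\big\}.
$$
For $t>0$ a minimizer satisfies $\nabla W_0(y)=\nabla\Pi(z)$, so that $|z|\le C|y|$. Testing with $y=z=x$ gives $(1-t)|y|^2\le C|x|^2$. Hence $|z|\le C|x|$, and $|y|$ is comparable to $|x|$, uniformly for $t\le t_1<1$.

Keeping $z$ fixed (with $z=0$ if $t=0$) and adjusting $y$, we find $|W_t-W_{t'}|\le C|t-t'||x|^2$ on $[0,t_1]$. Therefore
$$
\mu(t)=\sup_\Omega\frac{V_0-W_t}{|x|^2}
$$
is continuous, and $\mu(0)\le-\delta$.

Suppose that $\mu(t)=0$ for some $t\in(0,1)$. Rescale $V_0$ and $W_0$ along a maximizing sequence and pass to the limit. This preserves (2.7), so we may assume that $V_0\le W_t$, with equality at some $x\ne0$.

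Let $(y,z)$ be a minimizer for this $x$. Then $y\neq0$, and $(y,z)$ minimizes
$$
(1-t)W_0(y)+t\,\Pi(z)-V_0\big((1-t)y+tz\big).
$$
Consequently $\nabla V_0(x)=\nabla W_0(y)=\nabla\Pi(z)$, and the three functions have the same minimizing control $u$.

Apply the second-order condition to the columns of $(\sigma(y,w),\sigma(z,w))$. The linearized coefficients are affine in the state and the quadratic cost is convex. Thus, for all $w$,
$$
G_0^{u,w}V_0(x)\le(1-t)\,G_0^{u,w}W_0(y)+t\,G_0^{u,w}\Pi(z)\le-(1-t)\delta\,(|y|^2+|w|^2).\tag{2.8}
$$
This contradicts $F_0V_0(x)=0$.

Hence $V_0\le W_t$ for all $t<1$. The choice $y=0$ gives $W_t\le\Pi/t$, so $V_0=\Pi$. ∎

**Remark 1.** Under Assumption 3, $\gamma^*$ is the infimum of the levels at which some $V\in\mathcal C\cap C^2(\mathbb R^d)$ satisfies (2.4) and $\max_wG^{u_V,w}V\le0$. Indeed, $V_{\gamma'}$ does so at every level $\gamma>\gamma'>\gamma^*$, and Lemma 1 gives the converse. For these systems the smooth sufficient condition of [22] is therefore also necessary, up to the endpoint, when it is read as an inequality.

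## 3. Convergence of policy iteration

Let $\mathcal Z$ be the set of positive semidefinite matrices of order $1+q$ with trace one. For $Z:\Omega\to\mathcal Z$ write
$$
\operatorname{Tr}(Z\,Q^u[V])=L_ZV+c_Z,
$$
where $L_Z$ is a linear operator without zeroth-order term. A disturbance $w(x)$ corresponds to $Z_w=\xi\xi^t/|\xi|^2$. Convex combinations of such matrices describe randomized disturbances.

In case (b), the operators $L_Z$ are uniformly elliptic with bounded coefficients on compact subsets of $\Omega$, uniformly in $Z$. We denote by $Q_+$ the positive part of a symmetric matrix $Q$.

> **Algorithm 1.** Input: a $\gamma$-admissible feedback $u^{(0)}$ and, in case (b), any number $s>0$. For $i=0,1,\dots$:
>
> 1. Set $V^{(i,-1)}=0$ and $Z^{(0)}=Z_0$, the matrix of the disturbance $w=0$.
> 2. For $j=0,1,\dots$, let $V^{(i,j)}$ be the smallest $C^2$ solution $V\ge V^{(i,j-1)}$ of
> $$\operatorname{Tr}\big(Z^{(j)}Q^{u^{(i)}}[V]\big)=0\quad\text{in }\Omega.\tag{3.1}$$
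> In case (a), update $Z^{(j+1)}=Z_{w^{(j+1)}}$ with $w^{(j+1)}=h^t\nabla V^{(i,j)}/(2\gamma^2)$. In case (b), update
> $$Z^{(j+1)}=\frac{Z^{(j)}+sQ_+}{1+s\operatorname{Tr}Q_+},\qquad Q=Q^{u^{(i)}}[V^{(i,j)}].\tag{3.2}$$
> 3. Let $V^{(i)}$ be the continuous representative of $\lim_jV^{(i,j)}$, and set $u^{(i+1)}=\mathcal P_U(-\frac12g^t\nabla V^{(i)})$.

**Remark 2.** In case (a) these are the equations and updates of [13, Algorithm 2]. A solution of (3.1) has to be selected because the domain is unbounded. Our choice corresponds to the integral formula for the increments in the proof of [13, Theorem 3.1].

In case (b), suppose that (2.4) holds and that $\lambda_{\max}(Q)>0$. Then $Q_+$ is a multiple of $Z_w$, where $w$ is the update of [13] with $N$ replaced by $N+\lambda_{\max}(Q)I$.

We begin with the inner loop, for which $U$ need not be bounded.

**Theorem 3.1.** *Algorithm 1 is well defined. Every $u^{(i)}$ is $\gamma$-admissible, $V^{(i)}=V_\gamma^{u^{(i)}}\in\mathcal C$, and $V^{(i+1)}\le V^{(i)}$. As $j\to\infty$, the functions $V^{(i,j)}$ increase to $V^{(i)}$. The convergence holds almost everywhere and in $H^1_{\rm loc}(\Omega)$ in case (a), and locally uniformly in case (b).*

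*Proof.* Suppose that $u=u^{(i)}$ is admissible. Write $V_j=V^{(i,j)}$ and $V=V_\gamma^u$.

*Existence of the iterates.* Assume that $0\le V_j\le V$ and that $D^2V_j$ is locally Hölder. Then $Z^{(j+1)}$ is locally Hölder, and so is the residual
$$
r_j=\operatorname{Tr}\big(Z^{(j+1)}Q^u[V_j]\big).
$$
We have $r_{-1}>0$. For $j\ge0$, in case (a), $r_j$ is a positive multiple of $|w^{(j+1)}-w^{(j)}|^2$. In case (b),
$$
r_j=\frac{s\operatorname{Tr}Q_+^2}{1+s\operatorname{Tr}Q_+}\ge\frac{s\,(F^uV_j)^2}{1+s(q+1)F^uV_j}.\tag{3.3}
$$

Solve $L_{Z^{(j+1)}}e=-r_j$ in $\Omega_n$ with zero boundary values. The solutions are nonnegative and increase with $n$. They are bounded by $V-V_j$, which is a nonnegative supersolution. By Schauder's estimates they converge to the smallest nonnegative solution $e_j$ in $\Omega$. Then $V_{j+1}=V_j+e_j\le V$ has the required properties.

*Convergence in case (a).* Let $a=\frac12g_1g_1^t$. For $j\ge0$,
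$$
G^{u,0}V_j+\frac{|h^t\nabla V_j|^2}{4\gamma^2}=\gamma^2|w^{(j+1)}-w^{(j)}|^2 .\tag{3.4}
$$
On a ball $D\Subset\Omega$ this gives $-\operatorname{div}(a\nabla V_j)\le C(1+|\nabla V_j|^2)$. For large $M$, the bounded increasing sequence $z_j=e^{MV_j}$ therefore satisfies $-\operatorname{div}(a\nabla z_j)\le C$. By Caccioppoli's inequality it is bounded in $H^1_{\rm loc}(D)$.

We now use Cartan's classical argument for monotone sequences of potentials. For $\zeta\in C_c^\infty(D)$ put $\langle v,v'\rangle=\int\zeta^2a\nabla v\cdot\nabla v'$ and $E_j=\langle z_j,z_j\rangle$. For $k>j$, test the inequality for $z_k$ with $\zeta^2(z_k-z_j)\ge0$. This gives
$$
\langle z_k,z_k-z_j\rangle\le C\|z_k-z_j\|_{L^2(D)}\le\varepsilon_j,\qquad\varepsilon_j\to0,
$$
and hence
$$
0\le\langle z_k-z_j,z_k-z_j\rangle\le2\varepsilon_j+E_j-E_k .
$$
It follows first that $E_j$ converges, and then that $V_j$ converges in $H^1_{\rm loc}(\Omega)$.

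The right side of (3.4) thus tends to zero in $L^1_{\rm loc}$. So the limit is a locally bounded weak solution of $F^uv=0$. Bounded weak solutions of scalar uniformly elliptic equations with Lipschitz leading coefficients and quadratic gradient growth are locally $C^{1,\alpha}$ ([15, Chapter 4], [6]). By Schauder theory the limit has a classical representative. This representative is nonnegative, so it lies above every $v_n^u$, and by Lemma 3 it equals $V$.

*Convergence in case (b).* Fix $n$. A suitable function $\beta=C_1e^{Mx_1}-C_2$ satisfies $\beta\le0$ and $L_Z\beta\ge1$ on $\bar\Omega_n$ for all $Z$. For $\eta>0$, the function $\varphi=v_n^u+\eta\beta$ then satisfies $F^u\varphi\ge\eta$ in $\Omega_n$ and $\varphi\le0$ on $\partial\Omega_n$.

Suppose that $\min_{\bar\Omega_n}(V_j-\varphi)\le-\mu<0$ for all $j$. Let $0<\kappa\le\mu/(4n)$. Let $A_j$ be the set of all minimum points of $V_j-\varphi-p\cdot x$ on $\bar\Omega_n$, as $p$ ranges over $|p|\le\kappa$. It lies in the fixed compact set $\{\varphi\ge\mu/2\}\subset\Omega_n$. On $A_j$,
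$$
|\nabla(V_j-\varphi)|\le\kappa,\qquad D^2(V_j-\varphi)\ge0 .\tag{3.5}
$$
By (3.1) and uniform ellipticity, $D^2(V_j-\varphi)\le CI$ on $A_j$. The gradient of $V_j-\varphi$ maps $A_j$ onto the ball of radius $\kappa$, so the area formula gives $|A_j|\ge c\kappa^d$.

Also, (3.5) gives $F^uV_j\ge\eta-C\kappa$ on $A_j$. Fix $\kappa$ so that this is at least $\eta/2$. By (3.3), $r_j$ is then bounded below on $A_j$ by a positive constant independent of $j$.

Cover $\{\varphi\ge\mu/2\}$ by finitely many balls whose doubles lie in $\Omega_n$, and apply (E3) to $e_j$. For every $j$ we get $e_j\ge c>0$ at one of the centers. This contradicts $\sum_je_j\le V$.

Thus $\lim_jV_j\ge\varphi$. Let $\eta\to0$ and $n\to\infty$, and apply Lemma 3 and Dini's theorem.

*The control update.* Since $V\in\mathcal C$, the map $u^{(i+1)}=u_V$ is a feedback, and $F^{u^{(i+1)}}V\le F^uV=0$. Lemma 1 shows that it is admissible and that $V^{(i+1)}\le V^{(i)}$. ∎

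To identify the limit of the outer loop, we show that a bounded control has little influence at infinity. No gradient bound for the value function is available there, so a regularization is needed.

For continuous $S$, we say that $F^uS\le-\delta$ at $x$ *in the viscosity sense* if $F^u\varphi(x)\le-\delta$ whenever $\varphi$ is $C^2$ and $S-\varphi$ has a local minimum at $x$. Since $F^uv_n^u\ge0$, the function $v_n^u-S$ has no local maximum at such a point of $\Omega_n$.

**Lemma 4.** *Let Assumption 4 hold and let $\gamma>\gamma^*$. There are $\rho\ge1$, $\delta>0$ and a semiconcave function $\Lambda$ with $c|x|^2\le\Lambda\le C|x|^2$ such that, in the viscosity sense,*
$$
F^u\Lambda\le-\delta\qquad\text{for all }|x|\ge\rho\text{ and all }u\in U.
$$

*Proof.* Take $W$ from (2.6) with $\bar\gamma=\gamma$, and let $W\le C_0|x|^2$. For $l\ge0$ put $K_l=2^{l+1}C_0$. For an integer $T$ to be chosen, define
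$$
W_l(x)=\min_y\{W(y)+K_l|x-y|^2\},\qquad\Lambda=\frac1T\sum_{l=1}^TW_l .
$$
For $l\ge1$, a minimizer $y_l$ satisfies $|x-y_l|^2\le2^{-l-1}|x|^2$. In particular $|y_l|\ge|x|/2$, which gives the lower bound for $\Lambda$. The upper bound follows from $W_l\le W$.

Using $y_l$ as a competitor for $W_{l-1}$ gives $W_{l-1}(x)\le W_l(x)-\frac12K_l|x-y_l|^2$. Hence, uniformly in $T$,
$$
\sum_{l=1}^TK_l|x-y_l|^2\le2C_0|x|^2,\qquad\sum_{l=1}^T|x-y_l|\le C|x|.\tag{3.6}
$$

Let $\Lambda-\varphi$ have a local minimum at $x\ne0$. Then
$$
\frac1T\sum_l\big(W(y_l)+K_l|x-y_l|^2\big)-\varphi(x)
$$
has a local minimum as a function of $(x,y_1,\dots,y_T)$. Fix $u\in U$ and $w$, and put $u_l=u_{\gamma'}(y_l)$. Apply the generator of $T+1$ copies of (2.1), with controls $u,u_1,\dots,u_T$ and with the same $w$ and $B$. We get
$$
\begin{aligned}
\mathcal L^{u,w}\varphi(x)\le\frac1T\sum_l\Big[&\mathcal L^{u_l,w}W(y_l)+K_l|\sigma(x,w)-\sigma(y_l,w)|^2\\
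&+2K_l(x-y_l)\cdot\big(b(x,u,w)-b(y_l,u_l,w)\big)\Big].
\end{aligned}
$$
By Assumption 4, the sum of the last two terms in the bracket is at most
$$
CK_l|x-y_l|^2\,\frac{|\xi|^2}{|x|^2}+CK_l|x-y_l| .
$$
Also $\ell(x)-\ell(y_l)\le C|x||x-y_l|$. With (2.6) and (3.6) we obtain
$$
G^{u,w}\varphi(x)\le\Big(\frac CT-\frac\delta4\Big)|\xi|^2+C_T(1+|x|).
$$
Choose first $T$ and then $\rho$ large, and decrease $\delta$. ∎

**Theorem 3.2.** *Let Assumption 4 hold and let $\gamma>\gamma^*$. For every $\gamma$-admissible $u^{(0)}$, the functions $V^{(i)}$ decrease to $V_\gamma$, locally uniformly on $\mathbb R^d$ and in $C^2_{\rm loc}(\Omega)$. Moreover $u^{(i)}\to u_\gamma$ locally uniformly in $\Omega$.*

*Proof.* The controls are uniformly bounded. Lemma 2(i) therefore bounds $V^{(i)}$ locally in $C^{1,\alpha}$. This bounds $u^{(i+1)}$ in a Hölder norm, and hence $V^{(i+1)}$ locally in $C^{2,\alpha}$. So $V^{(i)}$ converges in $C^2_{\rm loc}(\Omega)$ to a function $\bar V$ with
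$$
F\bar V=0,\qquad V_\gamma\le\bar V\le V^{(0)} .
$$
It remains to prove that $e=\bar V-V_\gamma$ vanishes.

*Step 1: an upper bound at infinity.* For $\vartheta<1$ close to $1$, the function $\vartheta\Lambda$ also satisfies the conclusion of Lemma 4, with a smaller $\delta$. Thus $v_n^{u^{(0)}}-\vartheta\Lambda$ attains its maximum on $\partial\Omega_n$ or in $\{|x|\le\rho\}$. Letting $n\to\infty$ gives $V^{(0)}\le\vartheta\Lambda+C_1$. Therefore $\psi=\Lambda-\bar V+C_1$ satisfies $c|x|^2\le\psi\le C|x|^2$ for $|x|\ge\rho$.

*Step 2: a maximum principle.* Let $\theta>0$, and let $\chi\in C^2$ satisfy $|\mathcal L^{u,w}\chi|\le\frac\delta2|\xi|^2$ for all $u\in U$ and all $w$. We claim that $e-\theta(\psi-\chi)$ has no local maximum in $\{|x|>\rho\}$.

At such a point, $\Lambda-\varphi$ would have a local minimum, where $\varphi=\bar V+\chi+e/\theta$. For $u=u_\gamma(x)$ we have $G^{u,w}V_\gamma\le0$, so
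$$
G^{u,w}\varphi=(1+\theta^{-1})G^{u,w}\bar V-\theta^{-1}G^{u,w}V_\gamma+\mathcal L^{u,w}\chi\ge(1+\theta^{-1})G^{u,w}\bar V-\tfrac\delta2|\xi|^2 .
$$
Since $F^u\bar V\ge F\bar V=0$, this gives $F^u\varphi\ge-\delta/2$, contrary to Lemma 4.

*Step 3: $e=o(|x|^2)$ at infinity.* The number $\theta_0=\limsup_{|x|\to\infty}e/\psi$ is finite. Suppose that it is positive and is approached along $x_k$.

Take $\zeta\in C_c^\infty(\frac12,2)$ with $\zeta(1)=1$, and put $\chi_k=\eta|x_k|^2\zeta(|x|/|x_k|)$. For a small fixed $\eta>0$ and large $k$, Step 2 applies to $\chi_k$. The function $e-\theta_0(\psi-\chi_k)$ equals $(\theta_0\eta+o(1))|x_k|^2$ at $x_k$. On the boundary of $\{|x_k|/2<|x|<2|x_k|\}$ it is at most $o(|x_k|^2)$. It therefore has an interior maximum, a contradiction.

*Step 4: conclusion.* For every $\theta>0$ we now have $e-\theta\psi\to-\infty$ at infinity. By Step 2 with $\chi=0$, its maximum over $\{|x|\ge\rho\}$ lies on $\{|x|=\rho\}$. Letting $\theta\to0$ shows that $e$ attains its supremum over $\mathbb R^d$.

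At each $x\in\Omega$ choose $Z(x)$ with $\operatorname{Tr}(ZQ^{u_\gamma}[\bar V])\ge0$. In case (a) take $Z_w$ with $w=h^t\nabla\bar V/(2\gamma^2)$. Then $L_Ze\ge0$, and $L_Z$ is locally uniformly elliptic with locally bounded coefficients.

If the supremum of $e$ were positive, the strong maximum principle would make $e$ a positive constant on a component of $\Omega$. This is impossible because $e\le C|x|^2$. Hence $e=0$, and Dini's theorem gives locally uniform convergence on $\mathbb R^d$. ∎

In [13] the level $\gamma$ is first chosen large and then reduced. The next result shows that this procedure supplies its own admissible initial controls and cannot stall above $\gamma^*$.

**Theorem 3.3.** *Let Assumptions 3 and 4 hold. For every $\bar\gamma>\gamma^*$ there is $\delta_1>0$ such that $u_\gamma$ is $(\gamma-\delta_1)$-admissible for all $\gamma$ near $\bar\gamma$. Consequently, for any $\gamma_0>\gamma^*$, the levels*
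$$
\gamma_{k+1}=\tfrac12\big(\gamma_k+\gamma(u_{\gamma_k})\big)
$$
*decrease to $\gamma^*$, and $u_{\gamma_k}$ is an admissible input for Algorithm 1 at level $\gamma_{k+1}$.*

*Proof.* Write $V=V_\gamma$ and $u=u_\gamma$. All constants below are uniform for $\gamma$ near $\bar\gamma$. We construct a strict supersolution for the fixed feedback $u$.

*Near the origin.* Theorem 2.2 at level $\gamma'$ shows that the function $W_0$ in (2.7) is a quadratic form $x^tX'x$, with $X'>X_{\bar\gamma}$. The form $W_t$ then has the matrix
$$
\big((1-t)X'^{-1}+tX_{\bar\gamma}^{-1}\big)^{-1}.
$$
This matrix exceeds $X_{\bar\gamma}$ and differs from it by $O(1-t)$.

The computation (2.8), with $W_t$ in place of $V_0$, gives $F_0W_t\le-c(1-t)$. Replacing the minimizing control of $W_t$ by that of $\Pi$ adds only $O((1-t)^2)$. Fix $t$ close to $1$ and put $S_0=W_t$. By Theorem 2.2 there is $r\in(0,1)$ such that
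$$
F^uS_0\le-c_0,\qquad c_0|x|^2\le S_0-V\le C_0|x|^2\qquad(0<|x|\le r).
$$
Put $\mu=c_0r^2/2$, and choose $r'\in(0,r)$ with $C_0r'^2\le\mu/2$.

*Away from the origin.* Take $\Lambda$ and $\rho$ from Lemma 4 at level $\bar\gamma$. Let $\beta$ be the radial function with $\beta(0)=0$ and radial derivative
$$
\beta'=e^{-M|x|}(\rho+1-|x|)_+^2 .
$$
Then $\beta''\le-M\beta'$. Put $S_1=V+\mu+\theta\beta$, with $M$ large and $\theta>0$ small.

In case (b), ellipticity gives $\mathcal L^{u,w}\beta\le-\beta'|\xi|^2$ for $|x|\ge r'$. In case (a) it gives $\mathcal L^{u,w^*}\beta\le-\beta'$ there, where $w^*=h^t\nabla V/(2\gamma^2)$. Since $G^{u,w}V=-\gamma^2|w-w^*|^2$ in this case, for small $\theta$ we get
$$
G^{u,w}S_1\le-\tfrac12\gamma^2|w-w^*|^2-\tfrac12\theta\beta' .
$$
In both cases, $F^uS_1\le0$ for $|x|\ge r'$, and $F^uS_1\le-c$ for $r'\le|x|\le\rho$.

On the latter annulus, $F^u\Lambda\le C$ in the viscosity sense, by semiconcavity. Thus, for small $\eta>0$, the function $S_2=(1-\eta)S_1+\eta\Lambda$ satisfies $F^uS_2\le-c'$ in the viscosity sense for all $|x|\ge r'$.

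*Gluing.* We may choose $\theta$ and $\eta$ so that $|S_2-V-\mu|<\mu/2$ for $r'\le|x|\le r$. Then $S_0<S_2$ on $\{|x|=r'\}$ and $S_2<S_0$ on $\{|x|=r\}$. Let $S$ equal $S_0$ inside this annulus, $\min(S_0,S_2)$ on it, and $S_2$ outside it.

Then $0\le S\le C|x|^2$, and $F^uS\le-c''$ in $\Omega$ in the viscosity sense. The inequality stays strict when $\gamma^2$ is lowered by less than $c''$. At such a lower level, $v_n^u\le S$ for all $n$, so $u$ is admissible by Lemma 3.

Finally, $\gamma^*\le\gamma(u_{\gamma_k})<\gamma_{k+1}<\gamma_k$. A limit $\bar\gamma>\gamma^*$ would give $\gamma_k-\gamma_{k+1}\ge\delta_1/2$ for all large $k$, which is impossible. ∎

## 4. Examples

### 4.1. Example 1: a planar system without control constraints

Fix $0<\varepsilon\le\frac14$ and let
$$
\ell_\infty(x)=4x_1x_2+\sqrt{16x_1^2x_2^2+\varepsilon^2|x|^4}.
$$
For some $c>0$ we have $\ell_\infty\ge c|x|^2$ and $\ell_\infty-8x_1x_2\ge c|x|^2$. Using a cutoff, choose a smooth $\ell$ with $c|x|^2\le\ell\le\ell_\infty$ which equals $c|x|^2$ near $0$ and $\ell_\infty$ for $|x|\ge1$.

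Take $\gamma=1$, $U=\mathbb R$ and the linear drift
$$
b(x,u,w)=(-x_1-2x_2+w,\ -x_2+\kappa u).
$$
The noise is $\nu$ times (2.2), with or without its last block. Assumptions 1–3 hold. Of Assumption 4, only the compactness of $U$ fails.

**Theorem 4.1.** *For $\kappa$ sufficiently large and $\nu>0$ sufficiently small, we have $\gamma^*<1$, and $u^{(0)}=\kappa(x_1-x_2)$ is $1$-admissible. The iterates of Algorithm 1 satisfy*
$$
V^{(i)}(x)\ge2x_1^2-2\quad\text{for all }i,\qquad\text{whereas}\qquad V_\gamma(x_1,0)\le\varepsilon x_1^2 .
$$

*Proof.* First omit the noise and replace $\ell$ by $\ell_\infty$. For a quadratic form $W$ and a linear feedback $u$, the function $\max_wG^{u,w}W$ is then homogeneous of degree two.

For $W_1=\varepsilon x_1^2+Mx_2^2$ and $u=0$, this function is
$$
-2\varepsilon x_1(x_1+2x_2)+\varepsilon^2x_1^2+\ell_\infty-2Mx_2^2 .
$$
On $\{x_2=0\}$ it equals $(\varepsilon^2-\varepsilon)x_1^2$. For large $M$ it is therefore negative on the whole unit circle.

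For $W_2=3x_1^2+(x_2-x_1)^2$ and $u=u_{W_2}=u^{(0)}$, the only term that depends on $\kappa$ is $-\kappa^2(x_2-x_1)^2$. On $\{x_2=x_1\}$ the function equals $(\sqrt{16+4\varepsilon^2}-5)x_1^2$. For large $\kappa$ it is also negative on the unit circle.

In both cases $G^{u,w}W_k\le-c|\xi|^2$. Returning to $\ell$ decreases the left side, and the noise adds at most $C\nu^2|\xi|^2$. So the strict inequalities survive for small $\nu$, and also for levels slightly below $1$. Lemma 1 gives $\gamma^*<1$, the admissibility of $u^{(0)}$, and $V_\gamma\le W_1$.

Now let $\phi=2x_1^2$ and $\bar w=2x_1$. Since $\phi$ is convex, for every $u\in\mathbb R$ and $|x|\ge1$,
$$
G^{u,\bar w}\phi\ge\ell_\infty-8x_1x_2+u^2\ge c|x|^2+u^2.\tag{4.1}
$$
We claim that, for any feedback $u$ and any $S\in\mathcal C$,
$$
F^uS\le0\ \text{ and }\ S\ge\phi-2\quad\Longrightarrow\quad V^u_\gamma\ge\phi-2.\tag{4.2}
$$

For $|x|\le1$ the conclusion is trivial. For $|x|>1$, apply the disturbance $\bar w(y)$ up to the hitting time $\tau$ of the unit disk, and zero afterwards. By (4.1), the nonnegative function $S-\phi+2$ satisfies
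$$
\mathcal L^{u,\bar w}(S-\phi+2)\le-c|x|^2-u^2
$$
outside the disk. Hence $\mathbb E\int_0^\tau(|y|^2+u^2)\,dt<\infty$. In particular, the disturbance belongs to $\mathcal W$, and $\mathbb E\sup_{t\le T\wedge\tau}|y(t)|^2<\infty$ for each $T$.

Itô's formula for $\phi$, together with (4.1), now gives
$$
\phi(x)\le\mathbb E\int_0^{T\wedge\tau}(\ell+u^2-\bar w^2)\,dt+2+2\,\mathbb E\big[|y(T)|^2;\,T<\tau\big].
$$
The last term is integrable in $T$, so it tends to zero along a sequence. This proves (4.2).

Apply (4.2) first with $(u,S)=(u^{(0)},W_2)$, and then inductively with $(u,S)=(u^{(i+1)},V^{(i)})$. ∎

**Remark 3.** Far out on the axis $x_2=0$, the limit of the iteration is worse than the cost of applying no control. The failure persists for every initial feedback with $|u-u^{(0)}|\le\eta|x|$, for small $\eta$, because $W_2$ remains a supersolution.

If $U$ is replaced by any compact interval containing $0$, then $W_1$ still gives $\gamma^*<1$. By Theorem 3.2, every admissible initial feedback then leads to the value function.

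### 4.2. Example 2: failure of the side condition

Let $d=q=1$, $g=h=0$, $U=[-1,1]$, $f=-ax$ with $a>4$, and $\sigma=(\tanh x,\ w)$. Choose $\chi\in C_c^\infty(1,2)$ with $0\le\chi\le1$ and $\chi=1$ on an interval. Set
$$
V_\circ=x^2+ak^{-2}\chi(x)\sin kx,\qquad\ell=axV_\circ'-\tfrac12\tanh^2(x)\,V_\circ'' .
$$
Then $V_\circ'=2x+O(1/k)$ and $V_\circ''=2-a\chi\sin kx+O(1/k)$, with errors supported in $[1,2]$. For large $k$ we therefore have $ax^2\le\ell\le3ax^2$ and $\max V_\circ''>a$. Assumptions 1–4 hold.

**Theorem 4.2.** *For these data $\gamma^*\le\sqrt2$. If $\gamma\le\sqrt{a/2}$, the equation $\max_wG^{u_V,w}V=0$ has no nonnegative $C^2$ solution satisfying (2.4).*

*Proof.* For $W=2x^2$ we have $G^{0,w}W\le(2-a)x^2+(2-\gamma^2)w^2$. Lemma 1 gives the first claim.

Condition (2.4) reads $V''<2\gamma^2$. Under it the maximizing disturbance is zero, so $V-V_\circ$ solves
$$
\tfrac12\tanh^2(x)\,v''=axv' .
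$$
For $x>0$ this gives $V'=V_\circ'+CE$, where
$$
E(x)=\exp\int_1^x\frac{2as}{\tanh^2s}\,ds .
$$
For $x\ge1$, both $E$ and $E'$ are at least $e^{a(x^2-1)}$. Thus $V\ge0$ forces $C\ge0$, and $V''<2\gamma^2$ forces $C\le0$. Hence $V''=V_\circ''$ on $(0,\infty)$, and so $2\gamma^2>a$. ∎

For $\sqrt2<\gamma\le\sqrt{a/2}$, the first inner step of [13, Algorithm 2] therefore has no nonnegative solution. At these levels the value function is still $C^2$, it solves (2.3), and Algorithm 1 converges to it.

## Concluding remarks

For nondegenerate noise, $C^2$ regularity of the value function and convergence of bilevel policy iteration follow from conditions on the data, at every level above $\gamma^*$. A compact control set makes the control negligible at infinity, and this identifies the limit. Example 1 shows that smoothness and monotonicity of the iterates alone do not identify it.

The iterates are shown to be $C^2$ only away from the origin, and no convergence rate is proved. Degenerate noise is not covered. This excludes deterministic systems and the stochastic numerical tests of [13].

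## References

[1] M. Abu-Khalaf, F. L. Lewis, J. Huang, Policy iterations on the Hamilton–Jacobi–Isaacs equation for $H_\infty$ state feedback control with input saturation, *IEEE Trans. Automat. Control* 51 (2006).

[2] O. Alvarez, J.-M. Lasry, P.-L. Lions, Convex viscosity solutions and state constraints, *J. Math. Pures Appl.* 76 (1997).

[3] R. W. Beard, T. W. McLain, Successive Galerkin approximation algorithms for nonlinear optimal and robust control, *Internat. J. Control* 71 (1998).

[4] T. Damm, D. Hinrichsen, Newton's method for a rational matrix equation occurring in stochastic control, *Linear Algebra Appl.* 332–334 (2001).

[5] L. C. Evans, Some estimates for nondivergence structure, second order elliptic equations, *Trans. Amer. Math. Soc.* 287 (1985).

[6] M. Giaquinta, E. Giusti, Global $C^{1,\alpha}$-regularity for second order quasilinear elliptic equations in divergence form, *J. Reine Angew. Math.* 351 (1984).

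[7] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, Y. P. Zhang, Newton's method and policy iterations for viscous Hamilton–Jacobi equations, arXiv:2611.15678.

[8] X. Guo, H. V. Tran, Y. P. Zhang, Policy iteration for nonconvex viscous Hamilton–Jacobi equations, arXiv:2503.02159.

[9] D. Hinrichsen, A. J. Pritchard, Stochastic $H^\infty$, *SIAM J. Control Optim.* 36 (1998).

[10] K. Ito, C. Reisinger, Y. Zhang, A neural network-based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains, *Found. Comput. Math.* 21 (2021).

[11] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[12] N. V. Krylov, Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients, *Discrete Contin. Dyn. Syst. Ser. B* 17 (2012).

[13] S. Kundu, K. Kunisch, Policy iteration for Hamilton–Jacobi–Isaacs equations with control constraints and comparison with Hamilton–Jacobi–Bellman equations, arXiv preprint, September 2026. The one-player case is treated in [19].

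[14] K. Kunisch, J. Schröder, Local regularity analysis for Hamilton–Jacobi–Isaacs equations arising from zero-sum two-player games, arXiv:2612.03915.

[15] O. A. Ladyzhenskaya, N. N. Ural'tseva, *Linear and Quasilinear Elliptic Equations*, Academic Press, 1968.

[16] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986).

[17] W. M. McEneaney, A uniqueness result for the Isaacs equation corresponding to nonlinear $H_\infty$ control, *Math. Control Signals Systems* 11 (1998).

[18] G. Nornberg, $C^{1,\alpha}$ regularity for fully nonlinear elliptic equations with superlinear growth in the gradient, *J. Math. Pures Appl.* 128 (2019).

[19] S. Kundu, K. Kunisch, Policy iteration for Hamilton–Jacobi–Bellman equations with control constraints, arXiv:2004.03558.

[20] M. V. Safonov, On the classical solution of nonlinear elliptic equations of second order, *Math. USSR-Izv.* 33 (1989).

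[21] A. J. van der Schaft, $L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control, *IEEE Trans. Automat. Control* 37 (1992).

[22] W. Zhang, B.-S. Chen, State feedback $H_\infty$ control for a class of nonlinear stochastic systems, *SIAM J. Control Optim.* 44 (2006).

[23] *Policy iteration convergence for exploratory stochastic control with controlled diffusion*, arXiv:2612.40236.

[24] *Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients*, arXiv:2612.43583.
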